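# Faster Random Walk Graph Kernel with Guaranteed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ARK algorithms of Kang, Tong and Sun approximate the random walk graph kernel by truncating the input graphs to low rank. On labeled graphs their time bound is quadratic and their error is not bounded. Later Monte Carlo methods are linear in the graph size, but use on the order of $\varepsilon^{-2}$ samples for error $\varepsilon$.

We give two algorithms with worst-case error $\varepsilon$ for directed, labeled graphs with $n$ nodes and $m$ edges. Neither assumes low rank. For a fixed decay rate, SPLIT handles nonnegative weights in $O(N\log(2/\varepsilon)+(N/\varepsilon)^{2/3})$ time, where $N=m+n$. DEFLATE handles arbitrary real weights with $O(\varepsilon^{-1/2})$ matrix-vector products and $O(m\varepsilon^{-1/2}+n\varepsilon^{-0.63})$ time.

We prove that this number of products is optimal. We also determine the optimal exponent for every fixed number of labels.

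## 1 Introduction

Molecules, patient records and Web snapshots are often stored as graphs with labeled nodes. The random walk kernel [10, 22] compares two such graphs by summing over pairs of walks that read the same labels. How much work is needed to compute this sum to a prescribed accuracy?

Kang, Tong and Sun [14] replace each graph by a rank-$r$ approximation. Their most general result (Theorems 4.1 and 4.2 there) is that ARK-L evaluates the kernel of the truncated graphs in $O(dn^2r^4+mr+r^6)$ time for $d$ labels. They bound the distance to the true kernel only for symmetric unlabeled graphs (Theorem 3.7 there). The sampling methods of [7, 12] are linear in the graph size, but converge at the Monte Carlo rate. For error $1/n$ on sparse labeled graphs, none of these results gives subquadratic time.

Our starting observation is that the walks have a small dominant part even when the graphs have full rank. Few label sequences can have large probability, and a positive semidefinite matrix of unit trace has few large eigenvalues. We compute the dominant part directly and estimate only the remainder at random.

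Our contributions are the following.

1. **Algorithms.** SPLIT and DEFLATE reduce the cost of accuracy by polynomial factors (Table 2). For example, SPLIT reaches error $1/n$ on sparse graphs in $O(n^{4/3})$ time.
2. **Error Bounds.** Both algorithms have worst-case guarantees on directed and labeled graphs. For each walk length, DEFLATE with working rank $r$ has error $O(r^{-2})$, whatever the spectra of the graphs.
3. **Lower Bounds.** For real weights, the matrix-vector complexity of the kernel is $\Theta(\varepsilon^{-1/2})$. With $d$ labels and decay rate $\rho$, it is $\varepsilon^{-\theta/2}$ up to logarithmic factors, where $\theta=\log d/\log(d/\rho)$.

Section 2 sets up the problem. Sections 3 and 4 treat nonnegative and real weights, and Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries; Random Walk Graph Kernel

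Table 1 collects the notation. We count exact real operations, including square roots and uniform or Gaussian random draws. A *product* means multiplying one vector by an input matrix or its transpose.

| Symbol | Definition |
|---|---|
| $M_i$ | transposed weight matrix of $G_i$, of size $n_i\times n_i$ |
| $n,\ m,\ N$ | total nodes, total edges, and $m+n$ |
| $d$ | number of labels, $2\le d\le n$ (some may be unused) |
| $L_i^{a}$ | diagonal 0/1 matrix selecting the nodes of $G_i$ with label $a$ |
| $p_i,\ q_i$ | nonzero starting and stopping vectors |
| $c$ | decay factor, $c>0$ |
| $\sigma,\ \rho,\ \kappa$ | scale, decay rate, and $1/(1-\rho)$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | spectral (or Euclidean) norm, and Frobenius norm |
| $\langle X,Y\rangle$ | $\operatorname{tr}(X^\top Y)$ |

Table 1: Symbols.

### 2.1 Definition

Put $p=p_1\otimes p_2$, $q=q_1\otimes q_2$, $\tilde L=\sum_a L_1^a\otimes L_2^a$ and $W=\tilde L(M_1\otimes M_2)$. The kernel $q^\top(I-cW)^{-1}\tilde Lp$ of [14] stands for the series

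$$k=\sum_{l\ge0}c^lk_l,\qquad k_l=q^\top W^l\tilde Lp .$$

For a *word* $w=(w_0,\dots,w_l)\in[d]^{l+1}$, let

$$f_i(w)=q_i^\top L_i^{w_l}M_i\cdots L_i^{w_1}M_iL_i^{w_0}p_i .$$

Expanding each $\tilde L$ gives $k_l=\sum_w f_1(w)f_2(w)$. We write $z_{i,l}=\sum_wf_i(w)=q_i^\top M_i^lp_i$ and $z_l=z_{1,l}z_{2,l}$. We consider two settings.

**Nonnegative Weights.** All of $M_i,p_i,q_i$ are entrywise nonnegative. We are given $\sigma>0$ and $\rho\in(0,1)$ with $c^lz_l\le\sigma\rho^l$ for all $l$. For normalized graphs and any $c<1$, one may take $\rho=c$ and $\sigma=\|p\|_1\|q\|_\infty$. For unnormalized graphs, one may take the values in the next setting.

**Real Weights.** The entries are arbitrary. We are given positive numbers $\lambda_i\ge\|M_i\|$ with $\rho=c\lambda_1\lambda_2<1$, and we put $\sigma=\|p\|\|q\|$.

**Definition 1 ($\varepsilon$-approximation).** *For $0<\varepsilon\le1$, an $\varepsilon$-approximation is a random number $\hat k$ such that $|\hat k-k|\le\varepsilon\sigma$ with probability at least $2/3$.*

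The median of $O(\log(1/\delta))$ runs has failure probability at most $\delta$. For probability vectors, both choices of $\sigma$ above are at most $1$. For uniform vectors both equal $1/(n_1n_2)$, and $k_0/\sigma$ is the probability that a random node of $G_1$ and a random node of $G_2$ share a label. If that probability is bounded below and the weights are nonnegative, the guarantee is a relative error of $O(\varepsilon)$.

In both settings $|c^lk_l|\le\sigma\rho^l$. Let $l_*$ be the least nonnegative integer with $\kappa\rho^{l_*+1}\le\varepsilon/2$. Then $l_*+1=O(\kappa\log(2\kappa/\varepsilon))$, and

$$\Big|\sum_{l>l_*}c^lk_l\Big|\le\frac{\varepsilon\sigma}2,\qquad \rho^l>\frac{\varepsilon}{2\kappa}\quad(0\le l\le l_*).\tag{2.1}$$

We will also use $\sum_l(l+1)^a\rho^{bl}=O(\kappa^{a+1})$ for fixed $a\ge0$ and $b>0$.

### 2.2 Computing Random Walk Graph Kernel

We review the known methods, taking $\rho$ to be fixed.

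**Fixed Point Iteration Method.** Using the Kronecker structure, one multiplication by $W$ costs $O(nN)$ [22]. Summing the series therefore takes $O(nN\log(2/\varepsilon))$ time.

**Explicit Feature Method.** One can list all the values $f_i(w)$ [15]. This is fast for unlabeled graphs, but in general there are $d^{l+1}$ words for length $l$.

**Low Rank Method.** ARK-L [14] truncates the SVD of each $M_i$ and applies the Sherman–Morrison–Woodbury identity.

**Monte Carlo Methods.** GVoys [7] builds an unbiased estimate from correlated walks, in time linear in the size of a sparse graph and in the number of samples. MCRWK [12] samples walk lengths and label sequences on normalized graphs. Its analysis gives $O(\varepsilon^{-2})$ samples when there are $d$ edge labels and $c<1/d$. Simulating one walk in each graph and comparing their labels gives the same rate for any fixed $c<1$.

## 3 Proposed Approximation: Nonnegative Weights

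Table 2 compares our algorithms with the earlier ones. This section presents SPLIT.

| Method | Time | Scope of the error guarantee |
|---|---|---|
| Fixed point [22] | $O(nN\log(2/\varepsilon))$ | both settings |
| ARK-L [14] | $O(dn^2r^4+mr+r^6)$ | none |
| GVoys [7] | $O(N\varepsilon^{-2})$ | when the variance is bounded |
| Walk sampling [12] | $O(N+\varepsilon^{-2})$ | normalized graphs |
| **SPLIT** | $O(N\log(2/\varepsilon)+(N/\varepsilon)^{2/3})$ | nonnegative weights |
| **DEFLATE** | $O(m\varepsilon^{-1/2}+n\varepsilon^{-0.63})$ | real weights |

Table 2: Running times on labeled graphs for fixed $\rho$. Walk sampling already takes linear time when $\varepsilon\ge N^{-1/2}$. Below that threshold, $(N/\varepsilon)^{2/3}<\varepsilon^{-2}$.

### 3.1 Approximation (SPLIT)

If $z_l=0$, then $k_l=0$. Otherwise $P_i=f_i/z_{i,l}$ is a probability distribution on $[d]^{l+1}$, and

$$k_l=z_l\sum_wP_1(w)P_2(w).$$

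Algorithm 1 evaluates the likely words exactly and counts collisions among samples of the others. Batu et al. [2] use such a division to test distributions from samples. Here we can also search the graphs for the likely words.

---

**Algorithm 1** SPLIT

**Input:** two graphs with nonnegative weights, and $c,\sigma,\rho,\varepsilon$.
**Output:** an estimate $\hat k$.

1. Compute $x_{i,t}=M_i^tp_i$ for $i=1,2$ and $0\le t\le l_*$.
2. For each $l\le l_*$ with $z_l>0$:
   - (a) Set $\delta_l=\varepsilon\rho^{-l/2}/(6\sqrt\kappa)$, $\tau=(N\delta_l^2)^{1/3}$ and $S=\lceil(N/\delta_l)^{2/3}\rceil$.
   - (b) Find $\mathcal H=\{w:\max_iP_i(w)\ge\tau\}$, with both probabilities of each of its words.
   - (c) Independently draw words $u_1,\dots,u_S\sim P_1$ and $v_1,\dots,v_S\sim P_2$.
   - (d) Set $\xi_l=\sum_{w\in\mathcal H}P_1(w)P_2(w)+S^{-2}\,\#\{(a,b):u_a=v_b\notin\mathcal H\}$.
3. Return $\hat k=\sum c^lz_l\xi_l$, summed over the lengths in line 2.

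---

**Theorem 3.1 (Correctness of SPLIT).** *Algorithm 1 returns an $\varepsilon$-approximation.*

*Proof.* Let $I_{ab}$ be the indicator of $u_a=v_b\notin\mathcal H$. Its mean is $\sum_{w\notin\mathcal H}P_1(w)P_2(w)$, so $\mathbb E[z_l\xi_l]=k_l$. This mean is at most $\tau$, so $\operatorname{Var}I_{ab}\le\tau$. For $b\ne b'$,

$$\operatorname{Cov}(I_{ab},I_{ab'})\le\sum_{w\notin\mathcal H}P_1(w)P_2(w)^2\le\tau^2 .$$

The same bound holds when only the second index is shared. Indicators that share neither index are independent. Hence

$$\operatorname{Var}\xi_l\le\frac{\tau}{S^2}+\frac{2\tau^2}{S}\le\frac{\delta_l^2}{N}+2\delta_l^2\le3\delta_l^2 .$$

Different lengths use independent samples, so

$$\operatorname{Var}\hat k\le\sum_l3\sigma^2\rho^{2l}\delta_l^2\le\varepsilon^2\sigma^2/12 .$$

By Chebyshev's inequality, $\hat k$ is within $\varepsilon\sigma/2$ of the truncated series with probability at least $2/3$. Now apply (2.1). □

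### 3.2 Complexity

**Theorem 3.2 (Time Complexity of SPLIT).** *Algorithm 1 can be implemented in time*

$$O\big(N\kappa\log(2\kappa/\varepsilon)+\kappa^{7/3}(N/\varepsilon)^{2/3}\big).$$

*Proof.* Line 1 costs $O(N(l_*+1))$. Fix a length $l$.

*Finding $\mathcal H$.* If $\tau>1$, the set is empty. Suppose $\tau\le1$. For a suffix $s=(w_t,\dots,w_l)$, put

$$b_{i,s}=L_i^{w_t}M_i^\top\cdots M_i^\top L_i^{w_l}q_i .$$

A word drawn from $P_i$ ends in $s$ with probability $b_{i,s}^\top x_{i,t}/z_{i,l}$. Call $s$ *heavy* if this probability is at least $\tau$ for some $i$. Every suffix of a heavy suffix is heavy, and there are at most $2/\tau$ heavy suffixes of each length. Those with $l+1$ letters form $\mathcal H$.

We generate them by increasing length, keeping both vectors $b_{1,s}$ and $b_{2,s}$. To extend $s$, compute $M_i^\top b_{i,s}$, multiply it entrywise by $x_{i,t-1}$, and sum the entries by label. After division by $z_{i,l}$, this gives the probabilities of all one-letter extensions, in $O(N)$ total time. The one-letter suffixes are found in the same way from $q_i$ and $x_{i,l}$. Forming the vectors of a heavy extension costs $O(n)$. The search therefore takes

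$$O((l+1)N/\tau)=O\big((l+1)(N/\delta_l)^{2/3}\big).$$

*Sampling.* Draw the last node $j_l$ with probability $q_i(j_l)x_{i,l}(j_l)/z_{i,l}$. Given $j_t$, draw $j_{t-1}$ with probability

$$M_i(j_t,j_{t-1})\,x_{i,t-1}(j_{t-1})/x_{i,t}(j_t).$$

These probabilities multiply to the weight of the walk divided by $z_{i,l}$, so the word of the walk has law $P_i$. Alias tables take linear time to build and give each draw in constant time [23]. The tables for all lengths cost $O(N(l_*+1))$ in total, after which a word costs $O(l+1)$.

*Counting.* Group the samples and the words of $\mathcal H$ by their first letter, refine each group by the second letter, and so on. With one reusable array of $d$ buckets, of which only the occupied ones are visited, this takes time linear in the number of letters. The final groups give the count in line 2(d).

By (2.1), $\delta_l\le1$, so $S\le2(N/\delta_l)^{2/3}$. Beyond preprocessing, the cost is thus of order

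$$\sum_l(l+1)(N/\delta_l)^{2/3}=O\Big((N\sqrt\kappa/\varepsilon)^{2/3}\sum_l(l+1)\rho^{l/3}\Big)=O\big(\kappa^{7/3}(N/\varepsilon)^{2/3}\big).\qquad\square$$

The same bounds hold when edges also carry labels. Subdivide each directed edge by a node carrying its label, give the two halves the old weight and weight $1$, and extend $p_i,q_i$ by zero. Replacing $c,\rho$ by $\sqrt c,\sqrt\rho$ then preserves the kernel and the hypothesis.

## 4 Proposed Approximation: Real Weights

Walk sampling in this form is unavailable if the weights have both signs, or if the matrices can be accessed only through products. For these inputs we use low rank approximation. We apply it to the second moment matrices of the walk, once from each end, and then correct the truncation error without bias.

### 4.1 Weight Matrix

We first merge the two graphs. Let $B=(M_1/\lambda_1)\oplus(M_2/\lambda_2)$ and $L^a=L_1^a\oplus L_2^a$. Define the unit vectors

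$$x=\frac1{\sqrt2}\begin{pmatrix}p_1/\|p_1\|\\ p_2/\|p_2\|\end{pmatrix},\qquad y_\pm=\frac1{\sqrt2}\begin{pmatrix}q_1/\|q_1\|\\ \pm q_2/\|q_2\|\end{pmatrix}.$$

Put $B_1=I$ and $B_t=B$ for $t\ge2$. On symmetric matrices, define

$$\mathcal P(X)=\sum_aL^aXL^a,\qquad\Phi_t(X)=\mathcal P(B_tXB_t^\top),\qquad\Phi_t^*(Y)=B_t^\top\mathcal P(Y)B_t .$$

The maps $\Phi_t$ and $\Phi_t^*$ are adjoint. The map $\mathcal P$ keeps only diagonal blocks, and $\|B_t\|\le1$. Consequently all three maps preserve positive semidefinite (PSD) matrices, do not increase their traces, and do not increase $\|\cdot\|$ or $\|\cdot\|_F$. We use these facts throughout.

Fix $l$, put $T=l+1$, and let

$$\mu_l(y)=\langle yy^\top,\Phi_T\cdots\Phi_1(xx^\top)\rangle=\sum_w\big(y^\top L^{w_l}B\cdots BL^{w_0}x\big)^2 .$$

For $y=y_\pm$, the expression in parentheses is $(g_1(w)\pm g_2(w))/2$, where $g_i=f_i/(\lambda_i^l\|p_i\|\|q_i\|)$. Therefore

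$$c^lk_l=\sigma\rho^l\big(\mu_l(y_+)-\mu_l(y_-)\big).\tag{4.1}$$

It suffices to estimate $\mu=\mu_l(y)$ for a unit vector $y$.

### 4.2 Approximation for One Length (TWOPASS)

Let $r\ge\max(4,2T)$ be even. We use two ways of reducing a PSD matrix to rank at most $r$. The first is the Nyström approximation. For PSD $X$, draw a fresh standard Gaussian $\Omega\in\mathbb R^{n\times r}$ and put

$$\operatorname{Nys}(X)=X\Omega(\Omega^\top X\Omega)^+\Omega^\top X,\qquad J=I-X\Omega(\Omega^\top X\Omega)^+\Omega^\top,$$

where $+$ denotes the pseudoinverse.

**Lemma 4.1.** *We have $0\preceq\operatorname{Nys}(X)\preceq X$ and $JXJ^\top=X-\operatorname{Nys}(X)$. Moreover,*

$$\mathbb E\|X-\operatorname{Nys}(X)\|\le90\operatorname{tr}(X)/r .$$

*Proof.* Expanding $JXJ^\top$ and using $C^+CC^+=C^+$ gives the identity, and hence the upper bound in the ordering. The lower bound is immediate from the definition.

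If $r\ge n$, the error is almost surely zero. Otherwise, let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $X$. Proposition 2.2 of Frangella, Tropp and Udell [9] states that, for every integer $2\le s\le r-2$,

$$\mathbb E\|X-\operatorname{Nys}(X)\|\le\Big(1+\frac{2(r-s)}{s-1}\Big)\nu_{r-s+1}+\frac{2e^2r}{s^2-1}\sum_{j>r-s}\nu_j .$$

Take $s=r/2$ and use $\nu_{r/2+1}\le2\operatorname{tr}(X)/r$. For $r\ge4$, the two terms are at most $10\operatorname{tr}(X)/r$ and $80\operatorname{tr}(X)/r$. □

The second is CountSketch [6]. This is a matrix $\Gamma$ with $r$ columns and independent rows. Each row has one nonzero entry, a uniform sign in a uniformly chosen position.

**Lemma 4.2.** *For a fixed matrix $A$, let $Q=AA^\top$ and $\Delta=A\Gamma\Gamma^\top A^\top-Q$. Then $\mathbb E\Delta=0$, and for every fixed symmetric $D$,*

$$\mathbb E\langle D,\Delta\rangle^2\le\frac2r\|D\|^2\|Q\|_F^2,\qquad\mathbb E\|\Delta\|_F^2\le\frac2r(\operatorname{tr}Q)^2 .$$

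*Proof.* Let $a_i$ be the columns of $A$. Then $\Delta=\sum_{i<j}\zeta_{ij}(a_ia_j^\top+a_ja_i^\top)$, where $\zeta_{ij}=(\Gamma\Gamma^\top)_{ij}$. These coefficients have mean zero and variance $1/r$, and are uncorrelated. Thus

$$\mathbb E\langle D,\Delta\rangle^2=\frac4r\sum_{i<j}(a_i^\top Da_j)^2\le\frac2r\operatorname{tr}(DQDQ)\le\frac2r\|DQ\|_F^2\le\frac2r\|D\|^2\|Q\|_F^2 .$$

Likewise, $\mathbb E\|\Delta\|_F^2\le\frac4r\sum_{i<j}\|a_i\|^2\|a_j\|^2\le\frac2r(\operatorname{tr}Q)^2$. □

For an $n\times r$ matrix $U$, write $F(U)=[L^1U,\dots,L^dU]$. Then $F(U)F(U)^\top=\mathcal P(UU^\top)$, and $F(U)$ has at most $nr$ nonzero entries.

Algorithm 2 stores the PSD matrices $K_t$, $H_t=U_tU_t^\top$ and $Z_t=V_tV_t^\top$ through $n\times r$ factors, padded with zeros when necessary. The matrices $K_t$ and $H_t$ follow the dominant directions from the two ends. The matrix $Z_t$ is a sketch of everything that the forward pass has discarded.

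---

**Algorithm 2** TWOPASS

**Input:** the merged graph, a unit vector $y$, and $T,r$.
**Output:** an estimate $\hat\mu$.

1. Set $K_T=yy^\top$. For $t=T,\dots,1$, set $K_{t-1}=B_t^\top\operatorname{Nys}(\mathcal P(K_t))B_t$.
2. Set $H_0=xx^\top$ and $Z_0=0$.
3. For $t=1,\dots,T$:
   - (a) Set $H_t=\operatorname{Nys}(\Phi_t(H_{t-1}))$, and let $J_t$ be the associated matrix $J$.
   - (b) Define, without forming it, $A_t=[\,J_tF(B_tU_{t-1}),\ F(B_tV_{t-1})\,]$.
   - (c) Draw a fresh CountSketch $\Gamma_t$ with $2dr$ rows, and set $V_t=A_t\Gamma_t$.
4. With $X_t=H_t+Z_t$, return
$$\hat\mu=\langle K_0,X_0\rangle+\sum_{t=1}^T\big(\langle K_t,\Phi_t(X_{t-1})\rangle-\langle K_{t-1},X_{t-1}\rangle\big).$$

---

For the analysis, let $Y_T=yy^\top$ and $Y_{t-1}=\Phi_t^*(Y_t)$ be the exact backward matrices. Put

$$D_t=Y_t-K_t,\qquad R_t=\Phi_t(H_{t-1})-H_t,\qquad Q_t=A_tA_t^\top,\qquad\Delta_t=Z_t-Q_t .$$

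**Theorem 4.1 (Correctness of TWOPASS).** *The output satisfies*

$$\hat\mu-\mu=\sum_{t=1}^T\langle D_t,\Delta_t\rangle .$$

*Conditionally on all the Gaussian matrices, the $\Delta_t$ are martingale differences, and $\hat\mu$ has mean $\mu$.*

*Proof.* Lemma 4.1 gives

$$Q_t=R_t+\Phi_t(Z_{t-1})=\Phi_t(X_{t-1})-H_t,\qquad\text{so}\qquad X_t=\Phi_t(X_{t-1})+\Delta_t.\tag{4.2}$$

Substituting the last equation in line 4 and telescoping,

$$\hat\mu=\langle K_T,X_T\rangle-\sum_t\langle K_t,\Delta_t\rangle .$$

If every $K_t$ in line 4 is replaced by $Y_t$, each summand vanishes by adjointness, leaving $\langle Y_0,X_0\rangle=\mu$. The same telescoping therefore gives

$$\mu=\langle Y_T,X_T\rangle-\sum_t\langle Y_t,\Delta_t\rangle .$$

Subtracting proves the identity, since $K_T=Y_T$.

The Gaussian matrices determine all $K_t,U_t,R_t$ and $J_t$. Given also $\Gamma_1,\dots,\Gamma_{t-1}$, the matrix $A_t$ is fixed, so $\Delta_t$ has conditional mean zero by Lemma 4.2. □

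Fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. The exponent of matrix multiplication is at most $9/4$ [19, 16], so $\omega=2.26$ is allowed. Our error bounds and product counts do not depend on this choice.

**Theorem 4.2 (Time and Space Complexity of TWOPASS).** *For $r\le n$, Algorithm 2 uses $O(Tr)$ products, $O(Tnr^{\omega-1})$ other operations and $O(Tnr)$ working space.*

*Proof.* Each step multiplies $O(r)$ vectors by $B$ or $B^\top$. The remaining work is of three kinds.

*Applying $\mathcal P$.* Let $U,V$ be $n\times r$ matrices, and let $U_{(a)},V_{(a)}$ consist of their $n_{(a)}$ rows with label $a$. The corresponding rows of $\mathcal P(UU^\top)V$ are $U_{(a)}U_{(a)}^\top V_{(a)}$. If $n_{(a)}\ge r$, multiply the last two factors first, at total cost $O(n_{(a)}r^{\omega-1})$. Otherwise multiply the first two factors first, at total cost $O(rn_{(a)}^{\omega-1})\le O(n_{(a)}r^{\omega-1})$. The sum over labels is $O(nr^{\omega-1})$. This covers each matrix $X\Omega$ in lines 1 and 3(a). It also covers line 4, since $\langle VV^\top,X\rangle=\operatorname{tr}(V^\top XV)$.

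*Nyström factors.* Let $s=\min(r,\operatorname{rank}X)$. Almost surely the first $s$ columns of $X^{1/2}\Omega$ are a basis of its range. Discarding the other columns of $\Omega$ then leaves $\operatorname{Nys}(X)$ and the identity of Lemma 4.1 unchanged. Recursive block Cholesky factorization, stopped at the first zero pivot, finds $s$, a factorization $\Omega^\top X\Omega=\Lambda\Lambda^\top$, and $\Lambda^{-1}$ in $O(r^\omega)$ operations. The factor of $\operatorname{Nys}(X)$ is $U=X\Omega\Lambda^{-\top}$, and $J=I-U\Lambda^{-1}\Omega^\top$. Forming $U$ and applying $J$ to $r$ vectors cost $O(nr^{\omega-1})$.

*Sketching.* Split the rows of $\Gamma_t$ into halves $\Gamma'$ and $\Gamma''$. Then

$$V_t=J_t\big(F(B_tU_{t-1})\Gamma'\big)+F(B_tV_{t-1})\Gamma''.$$

Each sparse multiplication handles $O(nr)$ entries, and $J_t$ is applied to only $r$ vectors.

Finally, the stored factors occupy $O(Tnr)$ space. □

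If $r>n$, we instead compute $\mu$ exactly with full $n\times n$ matrices. This takes $O(Tn)$ products and $O(Tn^2)$ other operations, which is within the same bounds.

### 4.3 Error Bound

Three effects multiply in the error. The sketch contributes $r^{-1/2}$, the forward pass another $r^{-1/2}$, and the backward pass $r^{-1}$.

**Theorem 4.3.** *The output of TWOPASS satisfies $\mathbb E|\hat\mu-\mu|\le1250\,T^2/r^2$.*

*Proof.* Let $\alpha=\sum_t\|R_t\|$ and $\beta=\max_t\|D_t\|$. The first depends only on the Gaussian matrices of the forward pass, and the second only on those of the backward pass. They are therefore independent. Write $\mathbb E'$ for expectation conditional on all the Gaussian matrices.

*Step 1: truncation errors.* By induction, $\operatorname{tr}K_t\le1$ and $\operatorname{tr}H_t\le1$. We have $D_T=0$ and

$$D_{t-1}=\Phi_t^*(D_t)+B_t^\top\big(\mathcal P(K_t)-\operatorname{Nys}(\mathcal P(K_t))\big)B_t .$$

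Thus $\beta$ is at most the sum of the spectral norms of the $T$ backward Nyström errors. Applying Lemma 4.1 at each step of each pass gives

$$\mathbb E\alpha\le90T/r,\qquad\mathbb E\beta\le90T/r.\tag{4.3}$$

Each $R_t$ is PSD, and $\operatorname{tr}R_t\le\operatorname{tr}H_{t-1}-\operatorname{tr}H_t$. Hence $\sum_t\operatorname{tr}R_t\le1$. Since $\|R_t\|_F^2\le\|R_t\|\operatorname{tr}R_t$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_t\|R_t\|_F\Big)^2\le\alpha.\tag{4.4}$$

*Step 2: the trace stays bounded.* By (4.2), $\|Q_t\|_F\le\operatorname{tr}Q_t\le\operatorname{tr}X_{t-1}$. Take traces in $X_t=\Phi_t(X_{t-1})+\Delta_t$ and apply Lemma 4.2 with $D=I$. The cross term has mean zero, so

$$\mathbb E'(\operatorname{tr}X_t)^2\le(1+2/r)\,\mathbb E'(\operatorname{tr}X_{t-1})^2 .$$

As $\operatorname{tr}X_0=1$ and $r\ge2T$, all these moments are at most $e$. The second bound of Lemma 4.2 now gives

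$$\mathbb E'\|\Delta_t\|_F^2\le2e/r.\tag{4.5}$$

*Step 3: the sketched matrix is small in Frobenius norm.* Write $\Phi_{t,j}=\Phi_t\cdots\Phi_{j+1}$, with $\Phi_{t,t}$ the identity. Unrolling (4.2), with $Z_j=Q_j+\Delta_j$ and $Z_0=0$, gives

$$Q_t=\sum_{j=1}^t\Phi_{t,j}(R_j)+\sum_{j=1}^{t-1}\Phi_{t,j}(\Delta_j).$$

Under $\mathbb E'$, the first sum is fixed and the terms of the second are martingale differences. They are therefore orthogonal in expectation to each other and to the first sum. By (4.4) and (4.5),

$$\mathbb E'\|Q_t\|_F^2\le\alpha+2eT/r .$$

*Step 4: conclusion.* Theorem 4.1 and Lemma 4.2 give

$$\mathbb E'(\hat\mu-\mu)^2=\sum_t\mathbb E'\langle D_t,\Delta_t\rangle^2\le\frac{2T}r\,\beta^2\Big(\alpha+\frac{2eT}r\Big).$$

Take square roots and then expectations. By Jensen's inequality, independence and (4.3),

$$\mathbb E|\hat\mu-\mu|\le\mathbb E\beta\cdot\sqrt{\frac{2T}r\Big(\mathbb E\alpha+\frac{2eT}r\Big)}\le90\sqrt{2(90+2e)}\,\frac{T^2}{r^2}\le1250\frac{T^2}{r^2}.\qquad\square$$

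### 4.4 Approximation for All Lengths (DEFLATE)

Long walks have small weight, so they need less accuracy. When there are few labels, short walks are cheaper to enumerate. Algorithm 3 switches between enumeration and estimation at a threshold $h$.

---

**Algorithm 3** DEFLATE

**Input:** two graphs with real weights, $c,\lambda_1,\lambda_2,\varepsilon$, and a real number $h\ge0$.
**Output:** an estimate $\hat k$.

1. For $l\le l_*$ with $l<h$, compute $\mu_l(y_\pm)$ exactly.
2. For $h\le l\le l_*$, estimate $\mu_l(y_\pm)$ by TWOPASS, using the least even rank
$$r_l\ge200\,(l+1)\sqrt{\kappa/\varepsilon}\;\rho^{(l+h)/4}.$$
If $r_l>n$, use the exact computation described after Theorem 4.2.
3. Substitute these values in (4.1), and return the sum over $l\le l_*$.

---

**Theorem 4.4 (Correctness and Complexity of DEFLATE).** *For every $h\ge0$, Algorithm 3 returns an $\varepsilon$-approximation.*

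*(a) With $h=0$, it uses $O(\kappa^{7/2}\varepsilon^{-1/2})$ products, and its time is*

$$O\big(m\,\kappa^{7/2}\varepsilon^{-1/2}+n\,\kappa^{(3\omega+1)/2}\varepsilon^{-(\omega-1)/2}\big).$$

*The constants do not depend on $d$ or $\rho$.*

*(b) Fix $d$ and $\rho$, and put $\theta=\log d/\log(d/\rho)$. With $h=\log(1/\varepsilon)/\log(d/\rho)$, it uses $O(\varepsilon^{-\theta/2}\log^2(2/\varepsilon))$ products, and its time is*

$$O\big((m\varepsilon^{-\theta/2}+n\varepsilon^{-(\omega-1)\theta/2})\log^3(2/\varepsilon)\big).$$

*Proof.* For $h\le l\le l_*$, (2.1) gives $\sqrt{\kappa/\varepsilon}\,\rho^{(l+h)/4}\ge\sqrt{\kappa\rho^l/\varepsilon}\ge1/\sqrt2$. So $r_l$ is large enough for TWOPASS, and rounding changes it by at most a constant factor.

By (4.1) and Theorem 4.3, the expected distance from $\hat k$ to the truncated series is at most

$$\sum_{h\le l\le l_*}\sigma\rho^l\,\frac{2500(l+1)^2}{r_l^2}\le\frac{\varepsilon\sigma}{16\kappa}\sum_{l\ge h}\rho^{(l-h)/2}\le\frac{\varepsilon\sigma}8 .$$

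The last step uses $1/(1-\sqrt\rho)\le2\kappa$. By Markov's inequality, this distance exceeds $\varepsilon\sigma/2$ with probability at most $1/4$. Together with (2.1), this proves correctness.

(a) Sum the costs $(l+1)r_l$ and $n(l+1)r_l^{\omega-1}$ of Theorem 4.2 over $l$, using the estimate after (2.1). Each product takes $O(m+n)$ time.

(b) The choice of $h$ gives $\rho^h/\varepsilon=d^h=\varepsilon^{-\theta}$. Hence

$$r_l=O\big((l+1)\,\varepsilon^{-\theta/2}\rho^{(l-h)/4}\big).$$

Since $h+1=O(\log(2/\varepsilon))$ and $\omega\le3$, summing as in (a) bounds the cost of line 2 as claimed.

For line 1, put $s=\lceil l/2\rceil$. Let $U$ have as columns the $d^s$ vectors $BL^{w_{s-1}}\cdots BL^{w_0}x$. Let $V$ have as columns the $d^{l-s}$ vectors $B^\top L^{w_{s+1}}\cdots B^\top L^{w_l}y$. Then $\mu_l(y)=\langle VV^\top,\mathcal P(UU^\top)\rangle$. Building $U$ and $V$ one letter at a time takes $O(d^s)$ products. The inner product costs $O(nd^{s(\omega-1)})$ by the blockwise multiplication in the proof of Theorem 4.2, which does not need $r\le n$. These costs grow geometrically in $s$, and $d^s=O(\varepsilon^{-\theta/2})$ for $l<h$. □

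Taking $\omega=2.26$ in (a) gives the bound in Table 2. Classical matrix multiplication gives $O(m\varepsilon^{-1/2}+n/\varepsilon)$. As an example of (b), two labels and $\rho=0.1$ need only $O(\varepsilon^{-0.12})$ products.

## 5 Lower Bounds

This section answers two questions.

Q1. Can any algorithm use fewer products than DEFLATE?

Q2. Can an algorithm with full access to the graphs avoid a power of $1/\varepsilon$?

### 5.1 Number of Products

**Theorem 5.1 (Optimality of DEFLATE).** *Fix $\rho\in(0,1)$. Consider an algorithm that returns an $\varepsilon$-approximation for all inputs with real weights and decay rate $\rho$, and accesses $M_1$ only through adaptively chosen products. As $\varepsilon\to0$, its worst-case number of products is*

*(a) $\Omega(\varepsilon^{-1/2})$ if the number of labels is unrestricted;*

*(b) $\Omega(\varepsilon^{-\theta/2})$ if the inputs are restricted to a fixed number $d\ge2$ of labels;*

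*(c) $\Omega(\varepsilon^{-1})$ if the number of labels is unrestricted and the algorithm is deterministic.*

*Proof.* We encode the trace of a hidden matrix. Let $j\ge1$ and $s=d^j$, and let $C$ be an $s\times s$ matrix with $\|C\|\le1$, indexed by strings $u=(u_0,\dots,u_{j-1})\in[d]^j$.

Both graphs have nodes $(t,u)$ for $0\le t<2j$, and node $(t,u)$ has label $u_{t\bmod j}$. The matrix $M_2$ maps each layer to the next by the identity. The matrix $M_1$ does the same, except that it maps layer $j-1$ to layer $j$ by $C$. Both have norm at most $1$, so we take $\lambda_1=\lambda_2=1$ and $c=\rho$. Let $p_i$ and $q_i$ be the uniform distributions on the first and last layers.

Only $l=2j-1$ contributes to the kernel. For $u,v\in[d]^j$, we have $f_1(uv)=C(v,u)/s^2$ and $f_2(uv)=\mathbf 1[u=v]/s^2$. Therefore

$$k=\rho^{2j-1}s^{-4}\operatorname{tr}C,\qquad\sigma=s^{-2}.$$

An $\varepsilon$-approximation thus determines $\operatorname{tr}C$ within $\varepsilon s^2/\rho^{2j-1}$. A product with $M_1$ or its transpose can be simulated by one product with $C$ or $C^\top$.

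Suppose $s\ge4$ and $\varepsilon\le(\rho/d)^{2j}/10$, so that the trace is determined within $1/10$. We claim that $b=\lfloor s/2\rfloor$ products do not suffice.

Take $C=G/(3\sqrt s)$, where $G$ has independent standard Gaussian entries, and stop the algorithm after $b$ products. The standard bound $\Pr[\|G\|>2\sqrt s+t]\le e^{-t^2/2}$ [8, Theorem II.13] shows that $\|C\|\le1$ with probability at least $1-e^{-2}$. A correct algorithm therefore succeeds with probability at least $\frac23(1-e^{-2})>0.57$.

Now fix its random choices, and reveal both $Gv$ and $G^\top v$ for each query $v$. We may then assume that it makes exactly $b$ orthonormal queries. In an orthonormal basis beginning with the first query, the answer reveals the first row and column of $G$. By rotational invariance, the remaining block is an independent standard Gaussian matrix.

By induction, after all the queries an independent $(s-b)\times(s-b)$ Gaussian block remains. Conditionally on the answers, $\operatorname{tr}C$ is therefore Gaussian with variance $(s-b)/(9s)\ge1/18$. Any estimate is within $1/10$ of it with probability at most $0.2\sqrt{18/(2\pi)}<0.34$. This proves the claim.

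For (a), take $j=1$ and $d=\lfloor\rho/\sqrt{10\varepsilon}\rfloor$. For (b), take the largest $j$ with $(\rho/d)^{2j}\ge10\varepsilon$, which gives $s\ge(10\varepsilon)^{-\theta/2}/d$.

For (c), take $j=1$ and $s=d=\lfloor\rho/(3\varepsilon)\rfloor$, so that the trace is determined within $s/3$. Suppose there are at most $s/2$ queries to $C$, and answer them all by zero. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the queries. Both $C=\Pi$ and $C=-\Pi$ agree with the answers. Their traces differ by at least $s$, so the output is wrong for one of them. □

The hard inputs here have weights of both signs. We do not claim that the same bounds hold for nonnegative weights.

### 5.2 Running Time

The Orthogonal Vectors (OV) problem asks whether two lists of $s$ vectors in $\{0,1\}^b$ contain an orthogonal pair, one vector from each list. The OV hypothesis says that for every $\gamma>0$ there is a constant $a$ such that dimension $b=\lceil a\log s\rceil$ admits no randomized $O(s^{2-\gamma})$-time word-RAM algorithm. The next proof uses the familiar encoding of OV by labeled graphs, as in [21].

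**Theorem 5.2.** *Assume the OV hypothesis, and fix $c,\gamma\in(0,1)$. There is an $\eta>0$ such that no word-RAM algorithm computes $\varepsilon$-approximations for normalized graphs with two labels in $O(N^{2-\gamma}\varepsilon^{-\eta})$ time.*

*Proof.* Let $G_1$ consist of $s$ disjoint directed paths spelling the vectors of the first list. For each vector $v$ of the second list, give $G_2$ a component with $b$ layers. Layer $t$ contains a node labeled $0$, and also a node labeled $1$ if $v_t=0$. Each node points to all nodes of the next layer. This component spells exactly the vectors orthogonal to $v$.

Normalize the outgoing weights, and let $p_i$ and $q_i$ be uniform on the first and last layers. Then $N=O(sb)$ and $\sigma=\|q\|_\infty$. The kernel is zero if there is no orthogonal pair, and is at least $\sigma(c/2)^b/s^2$ otherwise. So $\varepsilon=(c/2)^b/(3s^2)$ decides the instance.

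Choose $a$ from the hypothesis applied with $\gamma/2$. Then $1/\varepsilon=s^{O(1)}$. For sufficiently small $\eta$, the stated time would be $O(s^{2-\gamma/2})$, a contradiction. □

## 6 Related Work

The earlier work we draw on falls into three groups.

**Graph Kernels.** The direct product kernel is due to Gärtner, Flach and Wrobel [10]. Vishwanathan et al. [22] developed Sylvester equation and iterative methods for it, and Kriege et al. [15] studied explicit feature maps. ARK [14] is our point of departure. The closest later algorithms are GVoys [7] and MCRWK [12]. Both cover general length coefficients and produce a reusable embedding of each graph, whereas our algorithms are stated for one pair of graphs.

**Sampling and Variance Reduction.** The separation of heavy elements from light ones, with a collision statistic for the latter, comes from distribution testing [2]. The telescoping correction in Algorithm 2 has the form of a martingale control variate [11] and of the doubly robust estimator in reinforcement learning [13].

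**Low-Rank Approximation and Sketching.** Hutch++ [18] and Nyström++ [20] estimate a trace by removing a low rank part and sampling the rest, which gives error $O(1/r)$. DEFLATE builds on this idea and on the Nyström bound of [9]. Repeated sketching of tensor products appears in [1], and recent work [4, 5] studies trace estimation and other tasks with tensor train sketches. Our addition is to deflate at every step from both ends and to show that the gains multiply, giving error $O(1/r^2)$. The conditioning argument in Theorem 5.1 is a standard tool for matrix-vector lower bounds [3, 17].

## 7 Conclusions

We have given worst-case guarantees for the labeled random walk kernel at a cost well below the Monte Carlo rate. For a fixed decay rate, the results are as follows.

1. **Algorithms.** SPLIT takes $O(N\log(2/\varepsilon)+(N/\varepsilon)^{2/3})$ time for nonnegative weights. DEFLATE takes $O(m\varepsilon^{-1/2}+n\varepsilon^{-0.63})$ time for real weights.
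2. **Error Bounds.** The guarantees require neither symmetry nor low rank, and hold for any number of labels.
3. **Lower Bounds.** The number of products used by DEFLATE is optimal up to a constant. For each fixed number of labels, it is optimal up to logarithmic factors.

It remains open whether the exponent $2/3$ of SPLIT can be lowered. The finite precision behavior and practical performance of both algorithms also remain to be studied.
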